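# Exact Error Exponents for Fixed-Budget Best Arm Identification in Semiparametric Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed-budget Best Arm Identification (BAI) when rewards are linear in the arm features up to a baseline chosen by an adaptive adversary. For Gaussian noise and a known minimum gap $\Delta$, we determine the minimax error exponent in every dimension $d\ge4$. As $\Delta\to0$, it equals
$$(1+o(1))\,\frac{d}{2(d+1)^2}\,J\Delta^2,$$
where $J$ is the least Fisher information that the baseline can leave in a reward. Without a baseline the formula is exact at every gap.

We then determine when the instance-dependent fixed-confidence complexity $\tau$ is attainable under a budget $T$. Given a bound $h\ge\tau$, the error can be made at most $|\mathcal Z|e^{-cT/h}$, for every set $\mathcal Z$ of targets and an absolute constant $c$. Without such a bound, a factor of order $d$ is lost in the worst case, and a Kraft inequality characterizes the attainable dimension-free rates. For classical Gaussian arms, knowing the value of $\tau$ suffices to attain the fixed-confidence exponent exactly.

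## 1 Introduction

In Best Arm Identification, a learner samples actions sequentially and then recommends one. In the *fixed-confidence* formulation it may stop when it chooses, and the optimal sample complexity is well understood (Garivier and Kaufmann, 2016; Fiez et al., 2019). In the *fixed-budget* formulation it must answer after $T$ rounds, and performance is the exponential rate at which its error decays (Audibert et al., 2010). Exact optimal rates of this second kind are known in few cases beyond two arms.

Many experiments also have a baseline response that changes over time. The **semiparametric reward model** (Greenewald et al., 2017; Krishnamurthy et al., 2018) describes this by
$$r_t=x_{a_t}^\top\theta+\nu_t+\eta_t .$$
Here $x_{a_t}$ is the feature of the sampled arm, $\eta_t$ is noise, and the baseline $\nu_t$ may depend arbitrarily on the past. Kim et al. (2025) developed experimental design for this model. Kim (2026) characterized its fixed-confidence complexity up to logarithmic factors and an additive $d^2$ term, and left the fixed-budget problem open.

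**Transductive Fixed-Budget BAI.** A trial with a set enrolment, or an online test with a set end date, cannot run until the evidence is sufficient. In our setting the learner takes $T$ samples from a source set $\mathcal X=\{x_1,\dots,x_K\}$. It must then name the maximizer of $z^\top\theta$ in a target set $\mathcal Z$ of size $H$. The standard setting is $\mathcal Z=\mathcal X$.

### 1.1 Research Questions

- **Q1.** What is the best error exponent that can be guaranteed against an adaptive baseline?
- **Q2.** When can the instance-dependent fixed-confidence complexity be attained under a fixed budget?

Both questions involve rare events on which the data mislead the learner for much of the budget. It is therefore not enough to estimate an optimal design and then follow it. The baseline adds a second obstacle, because rewards collected in different periods cannot be compared directly.

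### 1.2 Result Overview and Contribution

- **Exact minimax exponent.** Every feature set of dimension $d\ge4$ admits the exponent $(1-o(1))\frac{d}{2(d+1)^2}J\Delta^2$ (Theorem 1). No algorithm does better on the regular simplex (Proposition 1).
- **Known difficulty.** Given $h\ge\tau$, a budget of $O(h\log(H/\delta))$ gives error at most $\delta$ (Theorem 2). The exponent has the optimal order on every feature set (Proposition 2). For classical Gaussian arms we also find its exact constant (Theorem 3).
- **Unknown difficulty.** The worst-case loss in the exponent is $\Theta(d)$. Exponents of order $\pi_k2^{-k}$ on the classes $\{\tau\le2^k\}$ are attainable in all dimensions if and only if $\sum_k\pi_k<\infty$ (Proposition 3, Theorem 4, Corollary 2).

**Comparison with Prior Work.** The semiparametric identification results of Kim et al. (2025), Kim (2026) and Zierahn et al. (2026) concern fixed confidence. Fixed-budget bounds for ordinary linear bandits either depend only on the gaps and the dimension (Yang and Tan, 2022), or contain a Gaussian width and a logarithmic factor (Katz-Samuels et al., 2020). To our knowledge, Theorem 1 and Proposition 3 are new even when $\nu_t\equiv0$. Appendix A discusses further work and the origins of our techniques.

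### 1.3 Notations

A design $p$ is a probability vector on $[K]=\{1,\dots,K\}$. We write
$$\bar x_p=\sum_ip_ix_i,\qquad \Sigma_p=\sum_ip_i(x_i-\bar x_p)(x_i-\bar x_p)^\top,\qquad \langle f,g\rangle_p=\sum_ip_if(i)g(i).$$
The pseudo-inverse of $\Sigma_p$ is $\Sigma_p^+$. We set $\|y\|^2_{\Sigma_p^{-1}}=y^\top\Sigma_p^+y$ if $y$ is in the range of $\Sigma_p$, and $+\infty$ otherwise. The two smallest coordinates of a vector $c$ are $c_{(1)}\le c_{(2)}$. Throughout, $d$ is the affine dimension of $\mathcal X$, and
$$u=\frac1{d+1},\qquad \kappa=u(1-u)=\frac d{(d+1)^2}.$$

## 2 Setup and Preliminaries

### 2.1 Fixed-Budget BAI

In round $t$, the design $p_t$ and the baseline $\nu_t$ are determined by the history. The learner then draws $a_t\sim p_t$ and observes $r_t$.

**Assumption 1.** The vectors $x_i$, $z$ and $\theta$ have Euclidean norm at most one. The baseline satisfies $|\nu_t|\le R$ for a known $R\ge0$. The noise $\eta_t$ is standard Gaussian and independent of $a_t$ and the history. Also $H\ge2$ and $\mathcal Z-\mathcal Z\subset\operatorname{span}(\mathcal X-\mathcal X)$.

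We consider only instances $\theta$ with a unique best target $z^\star$. An algorithm specifies a strategy for each $T$. Let $e_T(\theta)$ be the supremum of $\mathbb P(\hat z\ne z^\star)$ over all baselines. The algorithm's *exponent* on a class $\Theta$ is
$$\liminf_{T\to\infty}-\frac1T\log\sup_{\theta\in\Theta}e_T(\theta),$$
and $\mathcal E(\Theta)$ is the supremum of this quantity over algorithms. An algorithm is *consistent* if $e_T(\theta)\to0$ for every $\theta$.

### 2.2 Instance Complexity

Define
$$\tau(\theta)=\min_p\max_{z\ne z^\star}\frac{\|z^\star-z\|^2_{\Sigma_p^{-1}}}{((z^\star-z)^\top\theta)^2}.$$
This is within a factor of four of the benchmark $\tau^\star_{\rm lin}(\mathcal Z:\mathcal X-x_1)$ of Kim (2026). Indeed, $\Sigma_p\preceq\sum_ip_i(x_i-x_1)(x_i-x_1)^\top\preceq4\Sigma_{p'}$, where $p'$ mixes $p$ equally with arm 1.

We study two classes:
$$\Theta_{\rm gap}(\Delta)=\{\theta:(z^\star-z)^\top\theta\ge\Delta\text{ for all }z\ne z^\star\},\qquad \Theta_{\rm lev}(h)=\{\theta:\tau(\theta)\le h\}.$$

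We use two standard facts. The map $p\mapsto\Sigma_p$ is concave in the semidefinite order, by the law of total covariance. Also, by the Gauss–Markov theorem,
$$\|y\|^2_{\Sigma_p^{-1}}=\min\Big\{\sum_i\frac{\alpha_i^2}{p_i}:\ \sum_i\alpha_ix_i=y,\ \sum_i\alpha_i=0\Big\}.\tag{1}$$
Let $N(y)$ be the minimum of $\|\alpha\|_1$ under the same constraints. Cauchy–Schwarz gives $N(y)=\min_p\|y\|_{\Sigma_p^{-1}}$.

### 2.3 The Least Informative Baseline

Let $J$ be the minimum Fisher information for location of $\nu+\eta$, over all laws of $\nu$ on $[-R,R]$. Then $1/(1+R^2)\le J\le1$.

We use the following classical result (Bickel, 1981; Casella and Strawderman, 1981). The minimum is attained by a symmetric law $\pi^\star$. Let $f$ be the resulting density of $\nu+\eta$, and put $\phi_0=-f'/f$. Then the posterior mean $y-\phi_0(y)$ is a minimax estimator of a normal mean in $[-R,R]$, with maximum squared-error risk $1-J$. By Stein's identity,
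$$\mathbb E[(2\phi_0'-\phi_0^2)(\nu+\eta)]\ge J\quad\text{for every fixed }|\nu|\le R.$$
The function $\phi_0$ is smooth and has bounded derivative. Multiplying it by a wide smooth cutoff gives, for each $\gamma>0$, a smooth compactly supported $\phi$ with
$$\mathbb E[(2\phi'-\phi^2)(\nu+\eta)]\ge J-\gamma\quad\text{for every }|\nu|\le R.\tag{2}$$

## 3 Lower Bounds

**Proposition 1 (Known gap).** *Let $\mathcal X=\mathcal Z$ be the vertices of a regular simplex inscribed in the unit sphere of $\mathbb R^d$, or the standard basis of $\mathbb R^{d+1}$. For $0<\Delta\le1$,*
$$\mathcal E(\Theta_{\rm gap}(\Delta))\le-\log\int f(y-\Delta)^uf(y)^{1-u}\,dy .$$
*The right side is $(1+o(1))\kappa J\Delta^2/2$ as $\Delta\to0$. It equals $\kappa\Delta^2/2$ when $R=0$.*

**Discussion.** The bound uses all $d+1$ hypotheses jointly. A change of measure between two fixed hypotheses cannot give it, because an adaptive learner can concentrate on that pair.

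**Proposition 2 (Known difficulty).** *Suppose that $R>0$, or that $\mathcal X=\mathcal Z$ is a standard basis. There is $C=C(\mathcal X,\mathcal Z)$ such that, for all large $h$,*
$$\mathcal E(\Theta_{\rm lev}(h))\le\frac1{2(h-C)}.$$

The next result shows that different levels of difficulty compete for the same budget.

**Proposition 3 (Unknown difficulty).** *Let $\mathcal X=\{\pm e_j:j\in[d]\}$ and $\mathcal Z=\{0\}\cup\{4^{-j}e_j:j\in[d]\}$. For any integers $4\le k_1<\dots<k_d$, there are instances $\theta^j$ with $\tau(\theta^j)\le2^{k_j}$ on which the exponents $E_j$ of every consistent algorithm satisfy*
$$\sum_{j=1}^d2^{k_j}E_j\le16 .$$
*In particular, $E_j\le16/(d\,\tau(\theta^j))$ for some $j$. A loss of order $d$ also occurs for some feature sets with $\mathcal Z=\mathcal X$.*

**Discussion.** For $K$ unstructured arms, the cost of not knowing the difficulty is of order $\log K$ (Carpentier and Locatelli, 2016). With features it is linear in the dimension.

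## 4 Algorithm

**Roadmap.** We give one algorithm for each class. Both keep a score for every candidate and convert the scores into weights $w$. They then choose a design and a centered contrast for each candidate. Centering removes the baseline in conditional expectation. The $w$-weighted sum of the contrasts is zero, so the candidates lose ground on average whatever rewards are observed. Neither algorithm eliminates a candidate on the basis of data.

### 4.1 Known Gap

Let $\mathcal Z=\mathcal X$. Call a probability vector $w$ *balanced* if all its coordinates are at most $2\kappa$, or if at least two are at least $2\kappa$.

**Lemma 1 (Design).** *Let $d\notin\{2,3\}$ and let $w$ be balanced. There are a design $p^0$ and numbers $\beta_{ij}\ge0$ for $i\ne j$, with $w_i\beta_{ij}=w_j\beta_{ji}$, such that*
$$b_i=\sum_{j\neq i}\beta_{ij},\qquad y_i=\sum_{j\ne i}\beta_{ij}(x_i-x_j)$$
*satisfy*
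$$b_i\le4,\qquad\sum_iw_ib_i=\kappa,\qquad\sum_iw_i\|y_i\|^2_{\Sigma_{p^0}^{-1}}\le\kappa .$$

The construction is explicit: $p^0$ is either $w$ or uniform on two arms. The symmetry of $w_i\beta_{ij}$ gives $\sum_iw_iy_i=0$. If arm $i$ is best with gap at least $\Delta$, then $y_i^\top\theta\ge b_i\Delta$.

To produce balanced weights, put $g(c)=2\kappa c_{(1)}+(1-2\kappa)c_{(2)}$ and $\epsilon=(KT)^{-1/2}$. For $C\in\mathbb R^K$, define
$$w(C)=\epsilon(C'-C),\qquad C'\in\arg\max_{c}\Big\{g(c)-\frac\epsilon2\|c-C\|_2^2\Big\}.\tag{3}$$
The function $g$ is concave on each region where a given coordinate is smallest. So (3) reduces to $K$ convex quadratic programs.

**Lemma 2 (Weights).** *The vector $w(C)$ is always a balanced probability vector. Suppose $C_0=0$ and $C_t=C_{t-1}+c_t$ with $\|c_t\|_\infty\le1$. Then for $n\le T$,*
$$(C_n)_{(2)}\ge\sum_{t=1}^nw(C_{t-1})^\top c_t-\sqrt{KT}.$$

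In the algorithm, $C_i$ measures the evidence against arm $i$. Fix $\gamma\in(0,J/3)$ and a function $\phi$ satisfying (2).

> **Algorithm 1: `FB-Gap`$(\Delta,\gamma)$**
>
> 1. Sample uniformly for $\lceil\gamma T\rceil$ rounds. Compute pilot estimates $\hat\mu(i)$ of $\mu(i)=x_i^\top\theta$ as in Appendix F. Set $C=0$.
> 2. In each remaining round:
>    - Apply Lemma 1 to $w=w(C)$. Set $p=(1-\gamma)p^0+\gamma\,\mathrm{Unif}[K]$.
>    - Set $\lambda_i(a)=(1-\gamma)\Delta\,y_i^\top\Sigma_p^+(x_a-\bar x_p)$.
>    - Set $m_i=(1-\gamma)\Delta^2b_i$ and $v_i=\langle\lambda_i,\lambda_i\rangle_p$.
>    - Draw $a\sim p$, observe $r$, and put $\xi=r-\hat\mu(a)$.
>    - Add to each $C_i$ the increment
>      $$c_i=-\lambda_i(a)\phi(\xi)+\big(m_i-\langle\lambda_i,\hat\mu\rangle_p\big)\phi'(\xi)-\tfrac12v_i\phi(\xi)^2 .$$
> 3. Output an arm minimizing $C_i$.

### 4.2 Known Difficulty

Now let $\mathcal Z$ be arbitrary. Let $\Theta_z$ be the set of instances in $\Theta_{\rm lev}(h)$ whose best target is $z$. Discard the targets for which $\Theta_z$ is empty. If fewer than two remain, no sampling is needed. For a probability vector $w$ on the remaining targets, define
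$$F_w\big(p,(\theta_z)_z\big)=\sum_zw_z\|\theta_z-\bar\theta\|^2_{\Sigma_p},\qquad \theta_z\in\Theta_z,\quad\bar\theta=\sum_zw_z\theta_z .$$

**Lemma 3 (Design).** *The sets $\Theta_z$ are convex and compact. The problem $\max_p\min_{(\theta_z)}F_w$ has a saddle point. If $\max_zw_z\le1/2$, its value is at least $1/(4h)$.*

> **Algorithm 2: `FB-Level`$(h)$**
>
> 1. Set $s=1/150$ and $S_z=0$ for all $z$.
> 2. In each round:
>    - Form the distribution $q_{zz'}\propto e^{s(S_z+S_{z'})/2}$ on unordered pairs of distinct targets. Put $w_z=\frac12\sum_{z'\ne z}q_{zz'}$.
>    - Compute a saddle point $(p,(\theta_z))$ of $F_w$.
>    - Set $\lambda_z(a)=(x_a-\bar x_p)^\top(\theta_z-\bar\theta)$ and $v_z=\langle\lambda_z,\lambda_z\rangle_p$.
>    - Draw $a\sim p$, observe $r$, and put $Y=r-(x_a-\bar x_p)^\top\bar\theta$.
>    - Add $G_z=\lambda_z(a)Y-v_z/2$ to each $S_z$.
> 3. Output a target maximizing $S_z$.

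## 5 Upper Bounds and Optimality

### 5.1 The Exact Minimax Exponent

**Theorem 1 (Known gap).** *Let $\mathcal Z=\mathcal X$ and $d\notin\{2,3\}$. Suppose that the affine hull of $\mathcal X$ contains the origin, or that $R=0$. Then*
$$\liminf_{\Delta\to0}\frac{\mathcal E(\Theta_{\rm gap}(\Delta))}{\Delta^2}\ge\frac{d}{2(d+1)^2}\,J .$$
*If $R=0$, then $\mathcal E(\Theta_{\rm gap}(\Delta))\ge\frac{d}{2(d+1)^2}\Delta^2$ for every $\Delta\in(0,1]$. Both bounds are equalities for the regular simplex.*

**Discussion.** The condition on the affine hull holds when the features affinely span their ambient space. It also holds when there is a control arm with feature $0$.

The exponent does not depend on the number of arms, and the simplex is a hardest arm set. The lower bound uses an i.i.d. baseline, so adaptivity gives the adversary no advantage in this minimax limit. Adaptivity does help the learner. A static design on the simplex gives some two arms at most a fraction $2/(d+1)$ of the budget, which limits its exponent to $(1+o(1))J\Delta^2/(4(d+1))$.

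Taking standard basis vectors gives the optimal exponent for the indifference-zone problem of Bechhofer (1954) under fully adaptive sampling.

**Corollary 1.** *For $K\ge5$ unit-variance Gaussian arms with a known minimum gap $\Delta\in(0,1]$, the optimal fixed-budget exponent is exactly $(K-1)\Delta^2/(2K^2)$.*

### 5.2 Instance-Dependent Exponents

**Theorem 2 (Known difficulty).** *Let $R\le1$. For every $\mathcal X$, $\mathcal Z$ and $T$, and every $\theta$ with $\tau(\theta)\le h$, Algorithm 2 satisfies*
$$e_T(\theta)\le H\exp\Big(-\frac T{4800\,h}\Big).$$

**Discussion.** The bound holds at every budget. It contains no $d^2$ term and no logarithm of the gaps. By Proposition 2, only the constant in its exponent can be improved. For classical arms we can identify the best constant.

**Theorem 3 (Known difficulty, classical arms).** *Let $R=0$ and $\mathcal X=\mathcal Z=\{e_1,\dots,e_K\}$. Then $\mathcal E(\Theta_{\rm lev}(h))\ge1/(2h)$ for every $h$, and $h\,\mathcal E(\Theta_{\rm lev}(h))\to1/2$ as $h\to\infty$.*

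Here $2\tau(\theta)$ is the characteristic time of Garivier and Kaufmann (2016). For $K\ge3$, no algorithm attains its reciprocal on all instances (Degenne, 2023; Goldberger, 2026). Theorem 3 shows that knowing this one number removes the obstruction.

**Theorem 4 (Unknown difficulty).** *Let $R\le1$.*

*(a) Let $\pi_k>0$ satisfy $\sum_k\pi_k\le1$. There is one algorithm such that, for every $k$ and every $\theta$ with $\tau(\theta)\le2^k$,*
$$e_T(\theta)\le\Big(H+\frac1{\pi_k}\Big)\exp\Big(-\frac{\lfloor\pi_kT/2\rfloor}{4800\cdot2^k}\Big).$$

*(b) A static G-optimal design achieves $e_T(\theta)\le H\exp\big(-T/(20\,d\,\tau(\theta))\big)$ for every $\theta$.*

Combining part (a) with Proposition 3 gives a characterization.

**Corollary 2 (Kraft inequality).** *For positive numbers $(\pi_k)_{k\ge4}$, the following are equivalent.*

1. *$\sum_k\pi_k<\infty$.*
2. *For some $c>0$, every pair $(\mathcal X,\mathcal Z)$ admits an algorithm whose exponent on $\Theta_{\rm lev}(2^k)$ is at least $c\pi_k2^{-k}$ for all $k$.*

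**Discussion.** A dimension-free exponent of order $1/(\tau\log^{1+\varepsilon}\tau)$ is attainable without side information, and one of order $1/(\tau\log\tau)$ is not. By part (b), the worst-case loss relative to $1/\tau$ is $\Theta(d)$. Under that criterion, no adaptive algorithm improves on G-optimal design by more than a constant factor.

## 6 Conclusion

We determined the small-gap minimax exponent of fixed-budget BAI against an adaptive baseline. We also showed that the fixed-confidence complexity is attainable up to a constant when its value is known, and characterized the cost of not knowing it. Three exact values remain open: the exponent for $d\in\{2,3\}$, the exponent at a fixed gap when $R>0$, and the constant of Theorem 3 under an adaptive baseline.

## References

- Audibert, J.-Y., Bubeck, S., and Munos, R. (2010). Best arm identification in multi-armed bandits. *COLT*.
- Balagopalan, K., et al. (2026). Fixed budget is no harder than fixed confidence in best-arm identification up to logarithmic factors. arXiv:2602.03972.
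- Bechhofer, R. E. (1954). A single-sample multiple decision procedure for ranking means of normal populations with known variances. *Ann. Math. Statist.*
- Berlekamp, E. R. (1964). *Block Coding with Noiseless Feedback*. PhD thesis, MIT.
- Bickel, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.*
- Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*
- Carpentier, A. and Locatelli, A. (2016). Tight (lower) bounds for the fixed budget best arm identification bandit problem. *COLT*.
- Casella, G. and Strawderman, W. E. (1981). Estimating a bounded normal mean. *Ann. Statist.*
- Degenne, R. (2023). On the existence of a complexity in fixed budget bandit identification. *COLT*.
- Fiez, T., Jain, L., Jamieson, K., and Ratliff, L. (2019). Sequential experimental design for transductive linear bandits. *NeurIPS*.
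- Garivier, A. and Kaufmann, E. (2016). Optimal best arm identification with fixed confidence. *COLT*.
- Goldberger, M. (2026). Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635.
- Goldenshluger, A., Juditsky, A., and Nemirovski, A. (2015). Hypothesis testing by convex optimization. *Electron. J. Statist.*
- Greenewald, K., Tewari, A., Murphy, S., and Klasnja, P. (2017). Action centered contextual bandits. *NeurIPS*.
- Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.*
- Katz-Samuels, J., Jain, L., Karnin, Z., and Jamieson, K. (2020). An empirical process approach to the union bound. *NeurIPS*.
- Kaufmann, E., Cappé, O., and Garivier, A. (2016). On the complexity of best-arm identification in multi-armed bandit models. *JMLR*.
- Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canad. J. Math.*
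- Kim, S.-J. (2026). Nearly optimal best arm identification for semiparametric bandits. *AISTATS*. arXiv:2604.03969.
- Kim, S.-J., Kim, G.-S., and Oh, M. (2025). Experimental design for semiparametric bandits. *COLT*.
- Komiyama, J., Jang, K., and Honda, J. (2025). Rate-optimal design for anytime best arm identification. Preprint.
- Komiyama, J., Tsuchiya, T., and Honda, J. (2022). Minimax optimal algorithms for fixed-budget best arm identification. *NeurIPS*.
- Krishnamurthy, A., Wu, Z. S., and Syrgkanis, V. (2018). Semiparametric contextual bandits. *ICML*.
- Nitinawarat, S., Atia, G., and Veeravalli, V. (2013). Controlled sensing for multihypothesis testing. *IEEE Trans. Automat. Control*.
- Russo, D. (2020). Simple Bayesian algorithms for best-arm identification. *Oper. Res.*
- Russo, D. and Van Roy, B. (2016). An information-theoretic analysis of Thompson sampling. *JMLR*.
- *What does it cost to trust a prediction? An efficient frontier for best-arm identification with advice.* arXiv:2612.46213.
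- Yang, J. and Tan, V. (2022). Minimax optimal fixed-budget best arm identification in linear bandits. *NeurIPS*.
- Zierahn, L., Koolen, W. M., Agrawal, S., Katsimerou, C., and van der Hoeven, D. (2026). Best arm identification for bandits with shifting means. arXiv:2610.10488.
- Zigangirov, K. Sh. (1966). On a problem in optimal scanning. *Theory Probab. Appl.*

# Supplementary Materials

## A Additional Discussion of Related Work

**Semiparametric Bandits.** We take the model, the centered covariance and the benchmark from Kim et al. (2025) and Kim (2026). Zierahn et al. (2026) use a baseline of small Fisher information in a fixed-confidence lower bound for unstructured arms. Our use of the least informative score in an algorithm follows Huber (1964).

**Fixed-Budget Exponents.** Kaufmann et al. (2016) solve the case of two Gaussian arms. Komiyama et al. (2022) describe minimax exponents through a limit of many-batch optimization problems, and Komiyama et al. (2025) approximate them within a constant factor. The preprint arXiv:2612.46213 derives exact trade-offs for Gaussian arms given a shortlist of predicted winners. Balagopalan et al. (2026) convert fixed-confidence algorithms to fixed-budget ones at a logarithmic cost. Theorem 4(a) is a reduction of a similar kind. Theorem 3 uses the UCB-E sampling rule of Audibert et al. (2010), and our contribution there is the exact analysis.

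**Feedback and Active Testing.** Proposition 1 is an analogue of the three-message exponent of Berlekamp (1964), which also inspired our asymmetric weighting of the two leading candidates. Zigangirov (1966) studied the search for one elevated Gaussian mean when all mean levels are known. Nitinawarat et al. (2013) bound fixed-horizon exponents for finitely many simple hypotheses. Theorem 1 allows arbitrary features, unknown means and an adaptive baseline.

**Other Techniques.** Lemma 1 refines the trace–rank argument of Russo and Van Roy (2016). Lemma 2 is an approachability argument in the spirit of Blackwell (1956). Algorithm 2 combines weights on pairs, as in Russo (2020), with saddle-point tests between convex sets, as in Goldenshluger et al. (2015).

## B Proof of Proposition 1

Here $K=d+1=1/u$. Take $\theta^i=(1-u)\Delta x_i$ for the simplex and $\theta^i=\Delta e_i$ for the basis. Under $\theta^i$, arm $i$ has mean $\mu_0+\Delta$ and all other arms have mean $\mu_0$, where $\mu_0$ does not depend on $i$.

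Draw the baselines independently from $\pi^\star$, and call the resulting law $\mathbb P_i$. This is a mixture of deterministic baseline sequences, so $\mathbb P_i(\text{error})\le e_T(\theta^i)$. Put
$$f_0=f(\cdot-\mu_0),\quad f_1=f_0(\cdot-\Delta),\quad\rho=\int f_1^uf_0^{1-u},\quad q=\frac{f_1^uf_0^{1-u}}\rho,\quad\ell=\log\frac{f_1}{f_0}.$$
We show that $\sum_i\mathbb P_i(\text{error})\ge\rho^Te^{-O(\sqrt T)}$. By conditioning on its random seed, we may assume that the algorithm is deterministic.

**A stopping time.** Let $L_i(t)$ be the density of the first $t$ rewards under $\mathbb P_i$. Each pull has density $f_1$ under exactly one hypothesis, so
$$\prod_iL_i(t)^u=\rho^t\prod_{s\le t}q(r_s).\tag{4}$$
Since $f$ is symmetric, the convex function $\alpha\mapsto\log\int f_1^\alpha f_0^{1-\alpha}$ is symmetric about $1/2$. As $u\le1/2$, it follows that $m:=-\mathbb E_q\ell\ge0$.

Let $D_t\ge0$ be the log-ratio of the two largest likelihoods. Let $\sigma\le T$ be the first $t\geq 0$ with $D_t\ge(T-t)m$. Since $|D_t-D_{t-1}|\le|\ell(r_t)|$, the overshoot $U=D_\sigma-(T-\sigma)m$ satisfies
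$$0\le U\le m+\max_{t\le T}|\ell(r_t)|.\tag{5}$$

**The remaining rounds.** Fix the history up to $\sigma$. Let $L_i\ge L_j$ be the two largest likelihoods, and put $n=T-\sigma$.

The rest of the experiment can be simulated from $n$ independent draws that have density $f_1$ under $\mathbb P_i$ and $f_0$ under $\mathbb P_j$. A pull of arm $i$ returns the next draw. A pull of arm $j$ returns its reflection about $\mu_0+\Delta/2$, which exchanges $f_0$ and $f_1$. Any other pull returns a fresh sample from $f_0$.

The two conditional error probabilities, weighted by $L_i$ and $L_j$, therefore sum to at least
$$\int\min\big(L_if_1^{\otimes n},L_jf_0^{\otimes n}\big)=L_i^uL_j^{1-u}\rho^n\,\mathbb E\min\big(e^{(1-u)Y},e^{-uY}\big).$$
Here $Y$ is $D_\sigma$ plus the sum of $n$ independent copies of $\ell$ under $q$, so $\mathbb EY=U$. By Jensen's inequality, the last expectation is at least
$$e^{-\mathbb E|Y|}\ge\exp\big(-U-\sqrt{T\,\mathbb E_q\ell^2}\big).$$

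**Integration.** We have $L_i^uL_j^{1-u}\ge\prod_kL_k^u$. Let $\mathbb Q$ be the law of independent rewards with density $q$. Integrating over stopped histories and using (4),
$$\sum_i\mathbb P_i(\text{error})\ge\rho^Te^{-\sqrt{T\mathbb E_q\ell^2}}\,\mathbb E_{\mathbb Q}e^{-U}\ge\rho^T\exp\big(-m-2\sqrt{T\,\mathbb E_q\ell^2}\big).$$
The last step uses Jensen's inequality and (5).

Finally, $\rho=\mathbb E_{y\sim f}\exp(u[\log f(y-\Delta)-\log f(y)])$. The density $f$ has Gaussian tails, and $\log f$ has bounded second and third derivatives. Also $\mathbb E_f\phi_0=0$ and $\mathbb E_f\phi_0'=\mathbb E_f\phi_0^2=J$. Taylor expansion gives $\rho=1-\kappa J\Delta^2/2+O(\Delta^3)$. If $R=0$, direct integration gives $\rho=e^{-\kappa\Delta^2/2}$. ∎

## C Proofs of Propositions 2 and 3

### C.1 Proposition 2

Let $[z,z']$ be an edge of $\operatorname{conv}(\mathcal Z)$ and put $y=z-z'$. Choose $\theta^0$ of norm at most $1/2$ whose maximizers over $\operatorname{conv}(\mathcal Z)$ are exactly this edge. By linear programming duality, there are $v$ and $c$ with $y^\top v=N(y)$ and $|x_i^\top v-c|\le1$ for all $i$. For a standard basis, take $v=y$ and $c=0$.

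For small $\varepsilon$, the instances $\theta^\pm=\theta^0\pm\varepsilon v$ with constant baselines $\mp\varepsilon c$ are admissible. Their best targets are $z$ and $z'$.

For targets on the edge, the design attaining $N(y)$ makes the ratio in the definition of $\tau$ equal to $\varepsilon^{-2}$. The other targets have gaps bounded away from zero, so the uniform design bounds their ratios by a constant $C$. Mixing the two designs in proportion $\varepsilon^{-2}:C$ gives $\tau(\theta^\pm)\le\varepsilon^{-2}+C$.

A pull of arm $i$ has mean $x_i^\top\theta^0\pm\varepsilon\zeta_i$ with $|\zeta_i|\le1$. It can be simulated from one $N(\pm\varepsilon,1)$ variable by scaling, shifting and adding noise. One of the two errors is therefore at least $\mathbb P(N(0,1)>\varepsilon\sqrt T)$, which has exponent $\varepsilon^2/2$. Take $\varepsilon^{-2}=h-C$. ∎

### C.2 Proposition 3

Take $\nu_t\equiv0$, $b_j^2=8\cdot2^{-k_j}$ and $\theta^0=-(b_1,\dots,b_d)$. Let $\theta^j$ be $\theta^0$ with the sign of coordinate $j$ reversed. All these vectors have norm at most one. The best target is $0$ under $\theta^0$ and $z_j=4^{-j}e_j$ under $\theta^j$.

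**Complexity.** Fix $j$. Put $n_i=2/b_i^2$ for $i\le j$, and $n_i=2\cdot16^{j-i}/b_j^2$ for $i>j$. Sample each of $\pm e_i$ with probability proportional to $n_i$. Then $\tau(\theta^j)\le\sum_in_i$, provided that $\sum_iy_i^2/n_i\le(y^\top\theta^j)^2$ for every contrast $y=z_j-z$. We check the two cases.

- For $z=0$, or $z=z_i$ with $i>j$, the left side is at most $(4^{-j}b_j)^2$. The gap is at least $4^{-j}b_j$.
- For $z=z_i$ with $i<j$, the left side is $\frac12[(4^{-j}b_j)^2+(4^{-i}b_i)^2]$. The gap is $4^{-j}b_j+4^{-i}b_i$.

Hence $\tau(\theta^j)\le2(2+\frac1{15})/b_j^2\le2^{k_j}$.

**Change of measure.** Let $N_j$ be the number of pulls of $\pm e_j$. The KL divergence of the law under $\theta^0$ from the law under $\theta^j$ is $2b_j^2\,\mathbb E_{\theta^0}N_j$. By data processing,
$$\mathbb P_{\theta^0}(\hat z=0)\log\frac1{e_T(\theta^j)}\le16\cdot2^{-k_j}\,\mathbb E_{\theta^0}N_j+\log2 .$$
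Multiply by $2^{k_j}/T$ and sum over $j$. Since $\sum_jN_j=T$ and $\mathbb P_{\theta^0}(\hat z=0)\to1$, we obtain $\sum_j2^{k_j}E_j\le16$.

**The non-transductive case.** Use the vectors $\frac12(x,-1)$ for $x\in\mathcal X$ and $\frac12(z,1)$ for $z\in\mathcal Z$ as both sources and targets. Use the parameters $(\theta^j,\frac12)$, with $2^{k_1}\ge\max(d,256)$.

Arms of the first kind have gap at least $3/8$. By (1), the uniform design bounds their ratios by $O(d)$. The design above, placed on arms of the first kind, bounds the other ratios by $4\cdot2^{k_j}$. So the complexity is $O(2^{k_j})$. Each arm involves at most one of the first $d$ coordinates, with coefficient at most one. The same change of measure therefore applies. ∎

## D Proof of Lemma 1

**Two large weights.** Suppose $w_1,w_2\ge2\kappa$. Let $p^0$ be uniform on these two arms, so that $\|x_1-x_2\|^2_{\Sigma_{p^0}^{-1}}=4$. Take $\beta_{12}=\kappa/(2w_1)$, $\beta_{21}=\kappa/(2w_2)$ and all other $\beta_{ij}=0$. Then $\sum_iw_ib_i=\kappa$, and the weighted sum of squared norms is $\kappa^2(1/w_1+1/w_2)\le\kappa$.

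From now on, assume $\max_iw_i\le2\kappa$ and take $p^0=w$. Set $\beta_{ij}=0$ unless both $i$ and $j$ are in the support of $w$, and work on that support. Write
$$\bar b=\sum_iw_ib_i,\qquad\bar v=\sum_iw_i\|y_i\|^2_{\Sigma_w^{-1}}.$$
It suffices to achieve
$$b_i\le2,\qquad2\bar b-\bar v\ge\kappa.\tag{6}$$
Indeed, (6) implies $\bar b\ge\kappa/2$ and $\bar b^2\ge\kappa\bar v$. Multiplying every $\beta_{ij}$ by $\kappa/\bar b\le2$ then proves the lemma.

**Step 1: a vector with $d+1$ coordinates.** If the support has at most $d+1$ points, put $c=0$ and pad $w$ with zeros to obtain $\tilde w\in\mathbb R^{d+1}$.

Otherwise, choose $c>0$ with $\sum_i\min(1,w_i/c)=d+1$. Call $i$ *light* if $w_i<c$. If $n$ coordinates are not light, the light ones have total mass $(d+1-n)c$. Replace them by $d+1-n$ coordinates equal to $c$ to obtain $\tilde w$.

In both cases $\tilde w$ is a probability vector whose coordinates lie in $[c,2\kappa]$. Define
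$$\omega_i=\tilde w_i-u,\qquad v=\sum_i\omega_i^2,\qquad\ell=-\min_i\omega_i\le u,\qquad t=\max\Big(1,\frac{v+2\ell}u\Big).$$

**Step 2: the contrasts.** Set
$$D_i=u+\frac{\max(w_i,c)-u}t,\qquad\bar D=\sum_iw_iD_i=u+\frac vt,\qquad\beta_{ij}=w_j(D_i+D_j-\bar D).$$
The choice of $t$ gives $2D_i-\bar D\ge u-(2\ell+v)/t\ge0$. Hence $0\le\beta_{ij}\le2w_j$, and $w_i\beta_{ij}$ is symmetric. Translate the features so that $\bar x_w=0$. Then
$$y_i=D_ix_i-\sum_jw_jD_jx_j,\qquad\bar b=\bar D-\sum_iw_i^2(2D_i-\bar D).$$

Let $P=I-\sqrt w\sqrt w^\top$. For diagonal matrices $A$ and $B$,
$$\operatorname{tr}(PAPB)=\sum_iA_iB_i(1-2w_i)+\Big(\sum_iw_iA_i\Big)\Big(\sum_iw_iB_i\Big).\tag{7}$$
Define $\tilde P$ in the same way from $\tilde w$. Put $\Omega=\operatorname{diag}(\omega)$, $\tilde W=uI+\Omega$ and $\tilde D=uI+\Omega/t$.

The light coordinates share one value of $2D_i-\bar D$, which is nonnegative. Replacing them by copies of $c$ does not decrease their sum of squares. By (7),
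$$\bar b\ge\operatorname{tr}(\tilde P\tilde D\tilde P\tilde W).\tag{8}$$

Let $X$ have rows $\sqrt{w_i}x_i^\top$, and let $\Pi$ be the projection onto its column space. Then $\Pi\preceq P$ and $\operatorname{tr}\Pi\le d$. With $D=\operatorname{diag}(D_i)$, the rows of $PDX$ are $\sqrt{w_i}y_i^\top$. Hence $\bar v=\operatorname{tr}(\Pi(PDP)^2)$.

Write $D=D_0I+M$, where $D_0=u+(c-u)/t\ge0$. The matrix $M$ is diagonal and nonnegative, and it vanishes on light coordinates. Therefore
$$\bar v\le dD_0^2+2D_0\operatorname{tr}(PMP)+\|PMP\|_F^2=\|\tilde P\tilde D\tilde P\|_F^2.\tag{9}$$
The equality holds because the terms containing $M$ involve only coordinates that $w$ and $\tilde w$ share.

By (7), $\operatorname{tr}(\tilde P\Omega\tilde P)=-v$ and
$$S:=\|\tilde P\Omega\tilde P\|_F^2=\sum_i\omega_i^2(1-2\tilde w_i)+v^2 .$$
Combining (8) and (9),
$$2\bar b-\bar v\ge\|\tilde P\tilde W\tilde P\|_F^2-\|\tilde P(\tilde W-\tilde D)\tilde P\|_F^2=\kappa-2uv+\frac{2t-1}{t^2}S .$$
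If $v=0$, then (6) follows. This covers $d=1$, where $2\kappa=u$. For $d\ge4$ and $v>0$, it remains to prove
$$\frac Sv\ge\frac{2ut^2}{2t-1}.\tag{10}$$

**Step 3: the scalar inequality.** Put $\alpha=2\kappa-u=u(1-2u)$, so that $-\ell\le\omega_i\le\alpha$. Then
$$S=(1-2u)^2v+2\sum_i\omega_i^2(\alpha-\omega_i)+v^2.\tag{11}$$

*Case $t=1$.* For $d\ge5$, (11) gives $S/v\ge(1-2u)^2\ge2u$.

For $d=4$, we need $S/v\ge2/5$. If $v\le1/100$, then every $\tilde w_i\le3/10$, and the definition of $S$ gives the claim. If $v>1/100$, Cauchy–Schwarz gives
$$\sum_i\omega_i^2(\alpha-\omega_i)\ge\frac{\big(\sum_i\omega_i(\alpha-\omega_i)\big)^2}{\sum_i(\alpha-\omega_i)}=\frac{v^2}{1-2u}.$$
So $S/v\ge\frac9{25}+\frac{13}3v>\frac25$.

*Case $t>1$.* From $\sum_i(\alpha-\omega_i)(\omega_i+\ell)\ge0$ we get $v\le(1-2u)\ell$. In particular $t\le3$. On $[1,3]$ we have $t^2/(2t-1)\le(3+2t)/5$. Since $ut=v+2\ell$, it suffices to show
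$$\frac Sv\ge\frac65u+\frac45v+\frac85\ell .$$
In the sum in (11), keep only a term with $\omega_i=-\ell$. Using $v\le(1-2u)\ell$,
$$\frac Sv\ge(1-2u)^2+2u\ell+\frac{2\ell^2}{1-2u}+v .$$
So it is enough that
$$(1-2u)^2-\frac65u-\Big(\frac85-2u\Big)\ell+\frac{2\ell^2}{1-2u}\ge0 .$$
For $d=4$, the left side is $\frac3{25}-\frac65\ell+\frac{10}3\ell^2$, which has negative discriminant. For $d\ge5$, drop the last term and use $\ell\le u\le1/6$. The left side is then at least $1-\frac{34}5u+6u^2\ge\frac1{30}$. This proves (10). ∎

## E Proofs of Lemmas 2 and 3

### E.1 Lemma 2

Optimality of $C'$ in (3) gives, for all $\delta\in\mathbb R^K$,
$$g(C'+\delta)-g(C')\le w^\top\delta+\tfrac\epsilon2\|\delta\|_2^2.$$
We apply this with $\delta$ of size $s\downarrow0$.

- The choice $\delta=se_i$ gives $w_i\ge0$, because $g$ is monotone.
- The choices $\delta=\pm s\mathbf 1$ give $\sum_iw_i=1$.
- Suppose $C'$ has a unique smallest coordinate $i$. Then $\delta=\pm se_i$ gives $w_i=2\kappa$. Either a second coordinate is at least $2\kappa$, or all coordinates are at most $2\kappa$.
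- Suppose the smallest coordinate is tied. Then $\delta=-se_i$ does not change the second smallest coordinate, so it lowers $g$ by at most $2\kappa s$. Hence $w_i\le2\kappa$ for every $i$.

Thus $w$ is a balanced probability vector.

Let $\Phi(C)$ be the maximum in (3). We have $\Phi(0)\ge0$. Since $g$ is 1-Lipschitz, $\Phi(C)\le g(C)+\frac1{2\epsilon}\le C_{(2)}+\frac1{2\epsilon}$. Evaluating the objective for $C+c$ at the maximizer for $C$ gives
$$\Phi(C+c)\ge\Phi(C)+w(C)^\top c-\tfrac\epsilon2\|c\|_2^2 .$$
Sum over $t$ and use $\frac\epsilon2KT+\frac1{2\epsilon}=\sqrt{KT}$. ∎

### E.2 Lemma 3

For $y\ne0$, the quantity $\|y\|_{\Sigma_p^{-1}}^{-2}=\inf\{v^\top\Sigma_pv:v^\top y=1\}$ is concave and upper semicontinuous in $p$. So $\|y\|_{\Sigma_p^{-1}}$ is convex and lower semicontinuous in $p$. The set
$$\big\{(\theta,p):\|\theta\|_2\le1,\ \|z-z'\|_{\Sigma_p^{-1}}\le\sqrt h\,(z-z')^\top\theta\text{ for all }z'\in\mathcal Z\big\}$$
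is therefore convex and compact. So is its projection $\Theta_z$.

The function $F_w$ is continuous, concave in $p$ and convex in $(\theta_z)$. Hence it has a saddle point, and its value is $\min_{(\theta_z)}\max_pF_w$.

Fix any $(\theta_z)$. Let $p_z$ be a design witnessing $\tau(\theta_z)\le h$, and put $\xi_z=\theta_z-\bar\theta$. For $z\ne z'$, put $y=z-z'$, $A=y^\top\theta_z>0$ and $B=-y^\top\theta_{z'}>0$. Then $\|y\|_{\Sigma_{p_z}^{-1}}\le\sqrt hA$ and $\|y\|_{\Sigma_{p_{z'}}^{-1}}\le\sqrt hB$. By Cauchy–Schwarz,
$$A+B=y^\top\xi_z-y^\top\xi_{z'}\le\sqrt h\,\big(B\|\xi_z\|_{\Sigma_{p_{z'}}}+A\|\xi_{z'}\|_{\Sigma_{p_z}}\big).$$
So at least one of the two norms on the right is at least $h^{-1/2}$. Summing over unordered pairs,
$$\sum_{z'}w_{z'}F_w\big(p_{z'},(\theta_z)\big)\ge\frac{1-\sum_zw_z^2}{2h}\ge\frac1{4h}.$$
Hence $\max_pF_w\ge1/(4h)$ for every $(\theta_z)$. ∎

## F Proof of Theorem 1

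We analyze Algorithm 1 for small $\Delta$. Constants may depend on $\mathcal X$, $R$, $\gamma$ and $\phi$. They do not depend on $\Delta$, $T$, $\theta$ or the baseline. Let $n=T-\lceil\gamma T\rceil$.

### F.1 The Pilot Estimates

If $R>0$, choose $\alpha$ with $\sum_j\alpha_j=1$ and $\sum_j\alpha_jx_j=0$. If $R=0$, take $\alpha=0$. Let $\hat\mu(i)$ be the average of
$$K\big(\mathbf 1\{a_t=i\}-\alpha_{a_t}\big)r_t$$
over the pilot rounds, clipped to $[-1,1]$. Each term has conditional mean $\mu(i)$ and a bounded conditional sub-Gaussian constant. So there is a constant $B$ such that $\delta=\mu-\hat\mu$ satisfies
$$\mathbb P(\|\delta\|_\infty>B\Delta)\le2Ke^{-T\Delta^2}.$$
Condition on a pilot with $\|\delta\|_\infty\le B\Delta$. In every later round, $\xi=\nu+\eta+\delta(a)$.

### F.2 Evidence Accumulates Against All Arms but One

By concavity, $\Sigma_p\succeq(1-\gamma)\Sigma_{p^0}+\gamma\Sigma_{\rm Unif}$. Each $y_i$ is bounded and lies in the range of $\Sigma_{\rm Unif}$. Hence $\lambda_i=O(\Delta)$ and $c_i=O(\Delta)$ uniformly. Lemma 1 gives
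$$\sum_iw_i\lambda_i=0,\qquad\sum_iw_iv_i\le\sum_iw_im_i=(1-\gamma)\kappa\Delta^2 .$$
Therefore, for every outcome,
$$\sum_iw_ic_i\ge\tfrac12(1-\gamma)\kappa\Delta^2\,(2\phi'-\phi^2)(\xi).$$

The variable $(2\phi'-\phi^2)(\xi)$ is bounded. By (2), its conditional mean is at least $J-\gamma-O(\Delta)\ge J-2\gamma$. By Azuma's inequality, its sum over the $n$ rounds is at least $n(J-3\gamma)$, except with probability $e^{-c_0n}$ for a constant $c_0>0$. Outside that exception, Lemma 2 gives
$$C_{(2)}\ge\Lambda:=\tfrac12(1-\gamma)(J-3\gamma)\kappa\Delta^2n-\sqrt{KT}.\tag{12}$$

### F.3 Evidence Does Not Accumulate Against the Best Arm

Let $i$ be the best arm. Expectations in this subsection are conditional on the past. We have $\langle\lambda_i,1\rangle_p=0$ and $\langle\lambda_i,\mu\rangle_p=(1-\gamma)\Delta\,y_i^\top\theta\ge m_i$. Thus the slack $s=\langle\lambda_i,\mu\rangle_p-m_i$ satisfies $0\le s=O(\Delta)$, and
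$$c_i=-\lambda_i(a)\phi(\xi)+\big(\langle\lambda_i,\delta\rangle_p-s\big)\phi'(\xi)-\tfrac12v_i\phi(\xi)^2 .$$

Put $A=\mathbb E\phi'(\nu+\eta)$ and $V=\mathbb E\phi(\nu+\eta)^2$. By (2), $A\ge J/3$. Since $a$ is conditionally independent of $\nu+\eta$, Taylor expansion gives
$$\mathbb E[\lambda_i(a)\phi(\xi)]=A\langle\lambda_i,\delta\rangle_p+O(\Delta^3).$$
Also $\mathbb E\phi'(\xi)=A+O(\Delta)$ and $c_i=-\lambda_i(a)\phi(\xi)+O(s+\Delta^2)$. It follows that
$$\mathbb Ec_i=-sA-\tfrac12v_iV+O(s\Delta+\Delta^3),\qquad\mathbb Ec_i^2=v_iV+O(s\Delta+\Delta^3).$$
Since $c_i=O(\Delta)$, for small $\Delta$ we obtain
$$\mathbb Ee^{c_i}\le1-sA+O(s\Delta+\Delta^3)\le e^{c_1\Delta^3}$$
with a constant $c_1$. Markov's inequality then gives $\mathbb P(C_i\ge\Lambda)\le e^{-\Lambda+c_1n\Delta^3}$.

### F.4 The Exponent

An error implies $C_i\ge C_{(2)}$. Hence, uniformly over $\theta\in\Theta_{\rm gap}(\Delta)$,
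$$e_T(\theta)\le2Ke^{-T\Delta^2}+e^{-c_0n}+e^{-\Lambda+c_1n\Delta^3}.$$
For small $\Delta$, the last term has the smallest exponent. Let $T\to\infty$, then $\Delta\to0$, then $\gamma\to0$. This proves the first claim.

Now let $R=0$, and fix $\Delta$ and an integer $k$. Given a reward $r\sim N(\mu(a),1)$, draw independent standard normals $g_1,\dots,g_k$ with average $\bar g$. The variables $r/\sqrt k+g_l-\bar g$ are independent $N(\mu(a)/\sqrt k,1)$. By storing unused variables for each arm, $T$ pulls simulate $k(T-K)$ rounds of the instance $\theta/\sqrt k$. Thus
$$\mathcal E(\Theta_{\rm gap}(\Delta))\ge k\,\mathcal E(\Theta_{\rm gap}(\Delta/\sqrt k)).$$
Letting $k\to\infty$ proves the second claim. The equalities and Corollary 1 follow from Proposition 1. ∎

## G Proof of Theorem 2

Fix a round and condition on the past. We have $|\lambda_z|\le4$, $v_z\le16$ and $|\mathbb E[Y\mid a]|\le4$. Centering removes the baseline, so
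$$\mathbb E[\lambda_z(a)Y]=(\theta_z-\bar\theta)^\top\Sigma_p(\theta-\bar\theta).$$

The gradient of $F_w$ in $\theta_z$ is $2w_z\Sigma_p(\theta_z-\bar\theta)$, and $w_z>0$. Since $\theta\in\Theta_{z^\star}$, optimality of the saddle point gives $(\theta_{z^\star}-\bar\theta)^\top\Sigma_p(\theta-\theta_{z^\star})\ge0$. Also $\sum_zw_z\lambda_z=0$ and $w_z\le1/2$. With Lemma 3,
$$\mathbb EG_{z^\star}\ge\frac{v_{z^\star}}2,\qquad\sum_zw_zG_z=-\frac{\bar v}2,\qquad\bar v:=\sum_zw_zv_z\ge\frac1{4h}.\tag{13}$$

Take two targets, possibly equal. Let $G$, $\lambda$ and $v$ be the averages of their increments, contrasts and variances. Then $\mathbb E\lambda^2\le v$. Integrating over the noise gives $\mathbb Ee^{\pm sG}=\mathbb Ee^Q$, where
$$Q=\pm s\big(\lambda(a)\mathbb E[Y\mid a]-v/2\big)+s^2\lambda(a)^2/2 .$$
Here $|Q|\le1$ and $\mathbb EQ^2\le s^2(6+2s)^2v$. Since $e^Q\le1+Q+Q^2$,
$$\mathbb Ee^{\pm sG}\le1\pm s\,\mathbb EG+37s^2v\le1\pm s\,\mathbb EG+sv/4.\tag{14}$$

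By (13) and (14), $e^{-sS_{z^\star}}$ is a supermartingale. Let $\Psi=\sum_{\{z,z'\}}e^{s(S_z+S_{z'})/2}$. Averaging (14) over pairs with the weights $q$ gives
$$\mathbb E[\Psi_{t+1}/\Psi_t]\le1-s\bar v/4\le e^{-s/(16h)}.$$

On an error, some $z\ne z^\star$ has $S_z\ge S_{z^\star}$, so $\Psi_Te^{-sS_{z^\star}}\ge1$. By Cauchy–Schwarz,
$$\mathbb P(\text{error})\le\big(\mathbb E\Psi_T\cdot\mathbb Ee^{-sS_{z^\star}}\big)^{1/2}\le He^{-sT/(32h)}=He^{-T/(4800h)}.\qquad∎$$

## H Proof of Theorem 3

Put $c^2=(T-\sqrt T)/h$. Pull each arm once. Afterwards pull an arm maximizing $\hat\theta_{j,n_j}+c/\sqrt{n_j}$, where $n_j$ is the current count of arm $j$ and $\hat\theta_{j,n}$ is the mean of its first $n$ rewards. Output the most pulled arm.

Let $\beta_j=\max_{n\le T}\sqrt n\,|\hat\theta_{j,n}-\theta_j|/c$. A union bound over count vectors gives
$$\mathbb P\Big(\sum_j\beta_j^2>1\Big)\le T^K\,\mathbb P(\chi_K^2>c^2)=e^{-(1+o(1))T/(2h)}.$$
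We show that the output is correct when $\sum_j\beta_j^2\le1$ and $T$ is large in terms of $K$.

Let arm 1 be best. Write $\Delta_j=\theta_1-\theta_j$, and let $N_j$ be the final counts. If $j\ne1$ and $N_j\ge2$, comparing the indices at the last pull of $j$ gives
$$\frac{\Delta_j}c\le\frac{1+\beta_j}{\sqrt{N_j-1}}-\frac{1-\beta_1}{\sqrt{N_1}}.\tag{15}$$
In particular, $N_j\le1+c^2(1+\beta_j)^2/\Delta_j^2$ for every $j\ne1$.

Suppose the output is $i\ne1$. Put
$$n=N_1+N_i,\qquad x=\sqrt{n/N_1},\qquad y=\sqrt{n/N_i},\qquad\rho=\sqrt{\beta_1^2+\beta_i^2}.$$
Then $x\ge y$ and $P:=\sqrt{x^2+y^2}=xy\ge2$. So $x-y=\sqrt{P^2-2P}\ge P-2$. Since $\rho\le1$,
$$(1+\beta_i)y-(1-\beta_1)x\le\rho P-(P-2)\le2\rho\le1+\rho .$$
Because $N_i\ge T/K$, replacing $N_i-1$ by $N_i$ in (15) changes its right side by $O(T^{-3/2})$. Hence $n\le O(1)+c^2(1+\rho)^2/\Delta_i^2$, with constants depending only on $K$.

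Set $\beta_i'=\rho$, and $\beta_j'=\beta_j$ for $j\ne1,i$. Then $\sum_{j\ne1}\beta_j'^2\le1$ and
$$T\le O(1)+c^2\sum_{j\ne1}\frac{(1+\beta_j')^2}{\Delta_j^2}.$$
By (1), there is a design $p$ with $1/p_1+1/p_j\le h\Delta_j^2$ for all $j\ne1$. Cauchy–Schwarz gives $(1+\beta_j')^2\le h\Delta_j^2(p_j+p_1\beta_j'^2)$, so the sum is at most $h$. Thus $T\le O(1)+T-\sqrt T$, which is false for large $T$. The limit follows from Proposition 2. ∎

## I Proof of Theorem 4

**(a)** We first describe a duel between distinct targets $z$ and $z'$. Put $y=z-z'$, and let $\alpha$ attain $N(y)$. For $n$ rounds, sample $a$ with probability $|\alpha_a|/N(y)$. Declare $z$ the winner if $\sum_t\operatorname{sign}(\alpha_{a_t})r_t>0$, and $z'$ otherwise.

Each term has conditional mean $y^\top\theta/N(y)$ and conditional sub-Gaussian variance proxy at most 5. If one of the two targets is $z^\star$, this mean has absolute value at least $\tau(\theta)^{-1/2}$. So $z^\star$ loses with probability at most $e^{-n/(10\tau(\theta))}$.

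Put $T_k=\lfloor\pi_kT/2\rfloor$. Process the finitely many levels with $T_k\ge1$ in nondecreasing order of $\pi_k$. At level $k$, run Algorithm 2 with $h=2^k$ for $T_k$ rounds. Then let its output duel the current champion for $T_k$ rounds. The initial champion is arbitrary, and the final champion is returned.

Suppose $\tau(\theta)\le2^k$ and $T_k\ge1$. By Theorem 2, level $k$ proposes $z^\star$ except with probability $He^{-T_k/(4800\cdot2^k)}$. At most $1/\pi_k$ duels remain, and each has length at least $T_k$. A union bound completes the proof. If $T_k=0$, the bound is trivial.

**(b)** Apply the theorem of Kiefer and Wolfowitz (1960) to the vectors $(1,x_i)$. It gives a design $p$ with $\|x_i-\bar x_p\|^2_{\Sigma_p^{-1}}\le d$ for all $i$. Hence $\Sigma_q\preceq d\,\Sigma_p$ for every design $q$. Sample from $p$ in every round, and output a maximizer of $z^\top\Sigma_p^+\sum_t(x_{a_t}-\bar x_p)r_t$.

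Fix $z\neq z^\star$. Put $y=z^\star-z$ and $\lambda(a)=y^\top\Sigma_p^+(x_a-\bar x_p)/\|y\|_{\Sigma_p^{-1}}$. Conditionally on the past,
$$\mathbb E\lambda^2=1,\qquad|\lambda|\le\sqrt d,\qquad\mathbb E[\lambda r]\ge\varepsilon:=(d\,\tau(\theta))^{-1/2}.$$
Since $\|\theta\|_{\Sigma_q}\le1$ for every $q$, we have $\tau(\theta)\ge1$. So $s=\varepsilon/10$ satisfies $|s\lambda|\le1/10$. As in (14), now with $|\mathbb E[r\mid a]|\le2$,
$$\mathbb Ee^{-s\lambda r}\le1-s\varepsilon+5s^2\le e^{-\varepsilon^2/20}.$$
Thus $\mathbb P(\sum_t\lambda(a_t)r_t\le0)\le e^{-T\varepsilon^2/20}$. A union bound over $z$ completes the proof. ∎
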